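\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\pr}{\textrm{pr}}
\newcommand{\sign}{\textrm{sign}}

\begin{document}

\title{Selection Consistency of Double Sparsity Kernel Learning: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
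\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable weighted kernels are a common tool for selecting predictors in nonlinear learning. The DOuble Sparsity Kernel (DOSK) method of Chen, Zhang, Kosorok and Liu places $L_1$ penalties on both the variable weights and the dual coefficients, and its main theorem asserts that the global solution is selection consistent. In this paper, we show that this theorem is false as stated, so it cannot be proved at full strength. In an example with two independent predictors that meets all seven of its assumptions, the noise predictor is selected with probability tending to one. We then give a short and elementary proof of a corrected theorem. It requires independent noise predictors, a normalized product kernel such as the Gaussian or Laplacian kernel, and a loss with bounded second derivative. It covers the original tuning parameters and dimensions, and needs no local convexity assumption.
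\end{abstract}

\section{Introduction}

In many supervised learning problems, the response depends nonlinearly on a few predictors among many. One way to find them is to attach a weight to each predictor inside a kernel, and to penalize the weights \citep{allen}. \citet{chen} added an $L_1$ penalty on the dual coefficients, and named the resulting method DOuble Sparsity Kernel (DOSK) learning. Their main result, Theorem 3 of the arXiv version, claims that the global solution selects exactly the useful predictors whenever $\log(p)/\sqrt n\to0$. The argument passes through a convergence rate for the fitted function, Rademacher bounds for derivatives of the loss, and local convexity of the empirical risk.

In the literature, the closest results concern variable weighted kernel ridge regression. \citet{jordan} showed that such objectives penalize independent noise predictors even without an explicit penalty, a phenomenon they called self-penalization. \citet{ruan21} obtained finite sample guarantees for stationary points in high dimensions, including recovery of main effects and hierarchical interactions with Laplacian type kernels. More recently, \citet{ruan25} proved that global minimizers of the population objective recover the useful predictors when the noise predictors are independent of them and the ridge penalty is small. These objectives have no $L_1$ penalty on the dual coefficients, so the results do not apply to DOSK.

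In this paper, we first show that the theorem of \citet{chen} is false, and that the rate in their Theorem 2 fails as well. The reason is that a noise predictor can amplify the kernel. Selecting it then reduces the dual coefficients, which can save more than its weight costs. We next prove selection consistency when amplification is impossible and the noise predictors are independent of the signal. The proof rests on one comparison: we replace the noise factor of each kernel function by its sample mean, and show that the objective decreases. The principle that independent noise can only hurt a kernel objective comes from the work cited above. Our contribution is a finite sample comparison for DOSK that holds over all weights in $[0,1]^p$. It uses Hoeffding's inequalities and counting, and needs no rate of convergence, no derivative in the weights, and no localization of the solution.

Section~\ref{sec:method} reviews the method and describes the comparison. Section~\ref{sec:theory} states the counterexample and the corrected theorem, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendix.

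\section{Methodology}\label{sec:method}

\subsection{Double Sparsity Kernel Learning}

Let $(\bx_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\bX,Y)$, with $\bX\in\mathbb R^p$. The loss is $L(y,t)=L_0(t-y)$ in regression, and $L(y,t)=L_0(yt)$ with $y=\pm1$ in classification, where $L_0\ge0$. We write $L'$ for the derivative in $t$. For a positive semidefinite kernel $K$ and $\bw\in[0,1]^p$, let $K_{\bw}(\bx,\bx')=K(\bw\odot\bx,\bw\odot\bx')$, where $\odot$ is the coordinatewise product. The same symbol denotes the Gram matrix. DOSK minimizes
\begin{equation}\label{eq:main}
\phi(\balpha,b,\bw)=R_n(f)+\lambda_1\|\balpha\|_1+\lambda_2\|\bw\|_1+\lambda_3\balpha^TK_{\bw}\balpha,
\qquad f=b+\sum_{j=1}^n\alpha_jK_{\bw}(\bx_j,\cdot),
\end{equation}
where $R_n(f)=n^{-1}\sum_iL\{y_i,f(\bx_i)\}$ and $\lambda_1,\lambda_2,\lambda_3\ge0$. We denote a global solution by $(\hat\balpha,\hat b,\hat\bw)$ and its function by $\hat f$.

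Let $f_0$ minimize $R(f)=E[L\{Y,f(\bX)\}]$ over all measurable $f$, and let $\bw^*$ be the underlying weight vector. Write $\bx=(\bu,\bv)$ and $\bX=(\bU,\bV)$, where $\bu$ holds the $s$ useful predictors ($w_l^*>0$) and $\bv$ holds the noise predictors ($w_l^*=0$, $l>s$). Split $\bw=(\bw_{(1)},\bw_{(0)})$ accordingly. As $n$ grows, $p$ and the law of $\bV$ may change, while $s$, $\bw^*_{(1)}$, $f_0$ and the law of $(\bU,Y)$ stay fixed.

\subsection{Averaging Out the Noise Predictors}

Suppose that the kernel is a product of positive semidefinite factors,
\begin{equation}\label{eq:product}
K(\bx,\bx')=K_1(\bu,\bu')\prod_{l>s}k_l(v_l,v_l'),\qquad k_l(0,0)=1.
\end{equation}
For a given $\bw$, define
\[
g_j(\bu)=K_1(\bw_{(1)}\odot\bu_j,\bw_{(1)}\odot\bu),\qquad
H_{ij}=\prod_{l>s}k_l(w_lv_{il},w_lv_{jl}),\qquad h_j=\frac1n\sum_{i=1}^nH_{ij}.
\]
Then $f(\bx_i)=b+\sum_j\alpha_jg_j(\bu_i)H_{ij}$. We compare $(\balpha,b,\bw)$ with $(\bar\balpha,b,\bar\bw)$ and its function $\bar f$, where
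\begin{equation}\label{eq:average}
\bar\alpha_j=h_j\alpha_j,\qquad \bar\bw=(\bw_{(1)},\bzero),\qquad \bar f=b+\sum_j\alpha_jh_jg_j .
\end{equation}
If $|H_{ij}|\le1$, this change increases none of the three penalties. We will show that, at a global solution with $\bw_{(0)}\ne\bzero$, the saving would exceed any increase in the empirical loss.

\section{Statistical Learning Theory}\label{sec:theory}

We begin by restating the assumptions of \citet{chen}.

\medskip
\noindent{\bf Assumption 1}: $\bX\in[0,1]^p$, and $\bU$ has a density bounded away from zero on $[0,1]^s$.

\noindent{\bf Assumption 2}: $K$ is separable and bounded, and $K_{\bw^*}(\bx,\cdot)$ is Lipschitz in $\bu$.

\noindent{\bf Assumption 3}: $0<L_0''(t)<\infty$ for all $t$.

\noindent{\bf Assumption 4}: $f_0=b_0+\sum_{j=1}^m\gamma_jK_{\bw^*}(\bz_j,\cdot)$, with fixed $m$, $\gamma_j\ne0$ and $\bz_j\in[0,1]^p$.

\medskip
Relabel the sample so that, for $j\le m$, $\bx_j$ is the observation nearest to $\bz_j$ in the useful coordinates. Let $\balpha_n^*=(\gamma_1,\ldots,\gamma_m,0,\ldots,0)^T$.

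\medskip
\noindent{\bf Assumption 5}: For $n\gg m$, the expected loss $E[\sum_iL\{Y_i,f(\bX_i)\}]$ is strictly convex in $(\balpha,b,\bw)$ on some neighborhood of $(\balpha_n^*,b_0,\bw^*)$.

\noindent{\bf Assumption 6}: In the formula for $f_0$, let $w_l$ vary and keep the other weights at $\bw^*$. The derivative of the risk at $w_l=0$ is negative if $l\le s$, and nonnegative if $l>s$.

\noindent{\bf Assumption 7}: In regression, $Y-f_0(\bX)$ is sub-Gaussian given $\bX$, uniformly in $\bX$.

\medskip
The expectation in Assumption 5 can be read in two ways. One may hold the centers $\bx_j$ in $f$ fixed, which gives $nR(f)$, or average over the whole training sample, centers included. Our example satisfies both readings. (Averaging over the responses alone never gives strict convexity, since the $n+1$ parameters $(\balpha,b)$ then enter through $n$ fitted values.)

Theorem 3 of \citet{chen} asserts that, under Assumptions 1--7 and $\log(p)/\sqrt n\to0$, we have $\sign(\hat\bw)=\sign(\bw^*)$ with probability tending to one if
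\begin{equation}\label{eq:tuning}
\lambda_1\asymp1/\log n,\qquad\lambda_2\asymp(\log p\vee\log n)/\sqrt n,\qquad\lambda_3=o(\lambda_1).
\end{equation}
The statement there has $O(\cdot)$ in place of $\asymp$, although the proof uses the matching lower bounds. A counterexample under (\ref{eq:tuning}) refutes both versions.

\medskip
\noindent{\bf Example 1}: Let $p=2$ and $G(t)=t+t^2$. Take $U$ uniform on $[0,1]$, $V$ uniform on $\{1/2,1\}$ and $\epsilon\sim N(0,1)$, all independent. Let $Y=G(U)+\epsilon$, and use the squared error loss. The kernel is $K(\bx,\bx')=G(u\wedge u')\,k(v,v')$, where
\[
k(v,v')=\psi(v)\psi(v')\{1-|\chi(v)-\chi(v')|\},\qquad \chi(v)=4v\wedge1,\qquad\psi(v)=(4v\vee1)\wedge2 .
\]
Here $f_0(\bx)=G(u)=K_{\bw^*}(\bz_1,\bx)$, with $\bw^*=(1,0)$ and $\bz_1=(1,1)$.

\begin{theorem}\label{thm:false}
Example 1 satisfies Assumptions 1--7. Assumption 5 holds almost surely for all large $n$ when the centers are fixed, and for all $n\ge2$ when they are averaged. If $\lambda_1,\lambda_3\to0$, $\lambda_1>0$ and $\lambda_2=o(\lambda_1)$, then with probability tending to one every global solution has $\hat w_2>0$. In particular, this is the case under (\ref{eq:tuning}).
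\end{theorem}

Theorem~\ref{thm:false} shows that further conditions are unavoidable. We use the following ones.

\medskip
\noindent{\bf Condition A}: $\bV$ is independent of $(\bU,Y)$.

\noindent{\bf Condition B}: $K$ has the form (\ref{eq:product}) with $K_1$ fixed, the factors are Lipschitz on their unit cubes with a common constant, and $k_l(t,t)\le1$ for all $t\in[0,1]$ and $l>s$.

\noindent{\bf Condition C}: $\sup_tL_0''(t)<\infty$.

\noindent{\bf Condition D}: $f_0$ depends on each of $u_1,\ldots,u_s$.

\medskip
Condition A allows any dependence among the noise predictors, and is similar to the conditions in \citet{jordan} and \citet{ruan25}. Condition B holds for the Gaussian and Laplacian kernels. Condition C holds for the squared error and deviance losses, and it also appears in Lemma 3 of \citet{chen}. Condition D takes the place of Assumption 6.

\begin{theorem}\label{thm:true}
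Suppose Assumptions 1, 3, 4 and 7 and Conditions A--D hold. Let $\lambda_1,\lambda_2,\lambda_3\to0$, with $\log(1/\lambda_1)=o(\log n)$ and $\lambda_2\ge n^{-\kappa}\log(np)$ for a fixed $\kappa<1$ and all large $n$. Then, with probability tending to one, (\ref{eq:main}) has a global solution, and every global solution satisfies $\sign(\hat w_l)=\sign(w_l^*)$ for $l=1,\ldots,p$.
\end{theorem}

With $\kappa=3/4$, Theorem~\ref{thm:true} covers (\ref{eq:tuning}) whenever $\log(p)/\sqrt n\to0$. Other choices of $\lambda_2$ allow $\log p=o(n^\kappa)$ for any $\kappa<1$. Example 1 meets every hypothesis except $k_l(t,t)\le1$, so this inequality cannot be dropped. Condition A cannot simply be dropped either. If $X_2=X_1$ and the kernel is Gaussian, then $\bw^*=(1,0)$ and $\bw^*=(0,1)$ can describe the same distribution.

\medskip
\noindent{\bf Remark 1}: For the Laplacian ($q=1$) and Gaussian ($q=2$) kernels, Condition D holds if $f_0$ is nonconstant, and also if Assumption 6 holds. To see this, note that for $c>0$ the functions $1$ and $\exp(-c|t-z|^q)$, with distinct $z\in[0,1]$, are linearly independent on $[0,1]$. For $q=1$, the kinks eliminate interior $z$, leaving $1$ and $e^{\pm ct}$. For $q=2$, extend a linear relation analytically and let $t\to\infty$. Now group the terms in Assumption 4 by the value of $z_{jl}$. If $f_0$ does not depend on $u_l$, the coefficient of each group vanishes identically. Then $f_0\equiv b_0$ for every value of $w_l$, and the derivative in Assumption 6 is zero. Hence, for these kernels and the squared error or deviance loss, adding Condition A alone makes the original claim true under (\ref{eq:tuning}).

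\medskip
The original proof of selection consistency builds on Theorem 2 of \citet{chen}, which claims that $\|\hat f-f_0\|_2=O_P\{\log(n)/\sqrt n\}$. The approximation error there is bounded without the term $\lambda_1\|\balpha_n^*\|_1$. Our last theorem shows that the resulting bias is real. Here $\|\cdot\|_2$ is the $L_2$ norm under the law of $\bX$.

\begin{theorem}\label{thm:rate}
In Example 1 under (\ref{eq:tuning}), with probability tending to one every global solution satisfies $\|\hat f-f_0\|_2\ge\lambda_1/17$, which is of order $1/\log n$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Assumptions 5 and 6 describe the risk near a few parameter values. They cannot control a global solution, which in Example 1 benefits from a distant part of the weight space. Conditions A and B instead supply a competitor to every solution that uses noise predictors, and this is why the proof is short.

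Theorem~\ref{thm:true} is a correction of the original statement and does not contain it. It removes Assumption 5 and allows larger $p$, but it adds Conditions A--C and replaces Assumption 6 by Condition D. It does not cover polynomial kernels, noise predictors that are correlated with useful ones, or local solutions. It would be useful to know how much correlation DOSK can tolerate with the Gaussian and Laplacian kernels.

\section*{Appendix}

Throughout, $C$ denotes a positive constant that does not depend on $n$ or $p$, and may change from line to line.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:false}}: We first show that selection fails. Note that $0\le K\le8$, and that global solutions exist because $\phi$ is continuous and coercive in $(\balpha,b)$. After relabeling, $u_1=\max_iu_i$ and $\balpha_n^*=(1,0,\ldots,0)^T$. The fitted values at $(\balpha_n^*,0,\bw^*)$ are $G(u_i)$, so
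\[
R_n(\hat f)\le\phi(\balpha_n^*,0,\bw^*)=1+o_P(1).
\]
On the other hand, $|\hat f-\hat b|\le8\|\hat\balpha\|_1$. Thus $R_n(\hat f)^{1/2}+8\|\hat\balpha\|_1$ is at least the empirical standard deviation of the $y_i$, which tends to $\{1+\textrm{var}\,G(U)\}^{1/2}>1$. Hence, for some constant $c_0>0$, with probability tending to one every global solution has
\begin{equation}\label{eq:nonzero}
\|\hat\balpha\|_1\ge c_0 .
\end{equation}
Suppose that $\hat w_2=0$. Since $k(0,0)=1$ and $k=4$ on $\{1/2,1\}^2$, replacing $\hat w_2$ by $1$ and $\hat\balpha$ by $\hat\balpha/4$ preserves the fitted values and divides the quadratic penalty by four. The objective changes by at most $\lambda_2-3c_0\lambda_1/4$. This is negative for large $n$, a contradiction.

Next, we check the assumptions. The kernel $G(u\wedge u')$ is the length of $[0,G(u)]\cap[0,G(u')]$. For $a,a'\in[0,1]$, the kernel $1-|a-a'|$ is the length of $[a,a+1]\cap[a',a'+1]$. So both are positive semidefinite, and hence so is $K$. Moreover, $K$ is a bounded Lipschitz product kernel on a compact set, and its reproducing kernel Hilbert space is separable. This gives Assumption 2. Assumptions 1, 3, 4 and 7 are immediate. Put $\sigma=4v-3\in\{-1,1\}$. For $0\le w_2\le1/4$,
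\begin{equation}\label{eq:local}
k(w_2v,w_2v')=1-w_2+w_2\sigma\sigma' .
\end{equation}
In Assumption 6, the derivative in $w_1$ is $-2E\{UG(U)\}<0$, and the derivative in $w_2$ is zero because $E(\epsilon\mid\bX)=0$.

It remains to check Assumption 5. By (\ref{eq:local}), under either reading the expected loss is a polynomial in the parameters for $w_2\le1/4$. So it suffices to show that its Hessian at $(\balpha_n^*,0,\bw^*)$ is positive definite. Equivalently, the coefficient $Q$ of $t^2$ must be positive along each line
\[
\balpha=\balpha_n^*+t\ba,\qquad b=tc,\qquad w_1=1+td,\qquad w_2=te,\qquad(\ba,c,d,e)\ne\bzero.
\]

\emph{Averaged centers.} At $t=0$ we have $f(\bx_i)=f_0(\bx_i)$ for all $i$. Hence $Q=E\sum_iD_i^2$, where
\[
D_i=c+\sum_ja_jG(u_j\wedge u_i)+d\,u_iG'(u_i)+e(\sigma_1\sigma_i-1)G(u_i).
\]
If $Q=0$, the polynomial $D_1=c+\sum_ja_j(u_j+u_j^2)+d(u_1+2u_1^2)$ vanishes on an open set, so $\ba=\bzero$ and $c=d=0$. Then $D_2=0$ gives $e=0$.

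\emph{Fixed centers.} Let $\xi=\max_iu_i$ and $\eta=\min_iu_i$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$. By (\ref{eq:local}),
\[
R(f)=1+\|F-G\|^2+w_2^2\Big\|\sum_j\alpha_j\sigma_jG\{w_1(u_j\wedge\cdot)\}\Big\|^2,
\]
where $F(u)=b+(1-w_2)\sum_j\alpha_jG\{w_1(u_j\wedge u)\}$. Expand $F=G(\xi\wedge\cdot)+tF_1+t^2F_2+O(t^3)$. Both $F_1$ and $F_2$ are continuous, piecewise polynomial, and constant on $[\xi,1]$, with $F_1(0)=c$ and $F_2(0)=0$. The last term of $R(f)$ contributes a nonnegative amount to its coefficient $Q$, so
\begin{equation}\label{eq:Q}
Q\ge\|F_1\|^2-2\rho F_2(\xi),\qquad 0<\rho=\int_\xi^1\{G(u)-G(\xi)\}\,du\le\tfrac32(1-\xi)^2 .
\end{equation}
Let $A(u)=\sum_{j:u_j>u}a_j$ and $\theta(u)=(1+4u)/(1+2u)$. On $(0,\xi)$, away from the $u_j$,
\[
F'=G'\,(1-te)(1+tA)\{1+td\theta+t^2d^2(\theta-1)\}.
\]
Comparing coefficients gives $F_1'=G'(A+d\theta-e)$ and
\begin{align*}
F_2'&=G'\{A(d\theta-e)-de\theta+d^2(\theta-1)\}\\
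&=(d\theta-e)F_1'-\tfrac12G'\{(d\theta-e)^2+d^2(\theta-1)^2+d^2+e^2\}.
\end{align*}
Put $r^2=d^2+e^2$. Since $G'\ge1$ and $\theta,\theta'$ are bounded, integration by parts yields
\[
F_2(\xi)\le Cr\{|F_1(0)|+|F_1(\xi)|+\|F_1\|\}-\xi r^2/2 .
\]
Now $F_1$ is constant on $[\xi,1]$, and is a polynomial of degree at most two on $[0,\eta]$. By rescaling and the equivalence of norms on such polynomials, $|F_1(0)|+|F_1(\xi)|\le C\mu^{-1/2}\|F_1\|$, where $\mu=\eta\wedge(1-\xi)$. Thus (\ref{eq:Q}) gives
\[
Q\ge\|F_1\|^2-C\rho\mu^{-1/2}r\|F_1\|+\rho\xi r^2 .
\]
The right side is positive definite in $(\|F_1\|,r)$ once $C^2\rho/\mu<4\xi$.

By the Borel--Cantelli lemma, almost surely $1-\xi\le2\log(n)/n$ for all large $n$. By the same lemma, the $i$th draw of $U$ exceeds $i^{-3/2}$ for all large $i$, so $\eta\ge n^{-3/2}$ for all large $n$. Hence $\rho/\mu\to0$ and $\xi\to1$ almost surely. For large $n$, we therefore have $Q>0$ unless $r=0$ and $F_1\equiv0$. In that case $c=0$ and $A=0$ on $(0,\xi)$, and so $\ba=\bzero$, because the $u_j$ are distinct and positive. \hfill$\blacksquare$

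\medskip
\noindent{\bf Proof of Theorem~\ref{thm:true}}: By Assumption 3 and Condition C, $L'(y,\cdot)$ is strictly increasing and $C$-Lipschitz, and $|L'(y,t)|\le C(1+|y|+|t|)$. Also, $Y$ is sub-Gaussian, and $|k_l|\le1$ by the Cauchy--Schwarz inequality. We use two forms of Hoeffding's inequality.
\begin{itemize}
\item[(H1)] If $c_1,\ldots,c_n\in[-M,M]$ have mean $\bar c$, and $J$ is a uniformly random set of $r$ indices, then $\pr\{|\sum_{i\in J}(c_i-\bar c)|>M\sqrt{2rt}\}\le2e^{-t}$ \citep[Theorem 2 and Section 6]{hoeffding}.
\item[(H2)] If $Z_i$ are i.i.d.\ with $|Z_i|\le M(1+|y_i|)$, then $\pr(|n^{-1}\sum_iZ_i-EZ_1|>t)\le2\exp\{-nt^2/(CM^2)\}$. This is the sub-Gaussian form \citep[Section 2.6]{vershynin}.
\end{itemize}
We need three lemmas. The first is a crude bound on the solution. Its bound on $\hat\balpha$ is obtained as in Lemma 1 of \citet{chen}.

\begin{lemma}\label{lem:bound}
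With probability tending to one, a global solution exists, and every global solution satisfies $\|\hat\balpha\|_1+|\hat b|\le C\log(n)/\lambda_1$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:bound}}: Fix $M_0>\sup|f_0|$. Since $f_0$ minimizes $R$, we have $EL'\{Y,f_0(\bU)\}=0$, and hence $EL'(Y,-M_0)<0<EL'(Y,M_0)$. With probability tending to one, the sample means satisfy the same two inequalities and $\phi(\bzero,0,\bzero)\le\log n$. On this event, $\phi$ increases strictly with $|b|$ once $|b|\ge M_0+\|\balpha\|_1\sup|K|$, and $\phi>\phi(\bzero,0,\bzero)$ once $\|\balpha\|_1>\log(n)/\lambda_1$. The claim follows by compactness. \hfill$\square$

\medskip
Let $B=C_0\log(n)/\lambda_1=n^{o(1)}$, and let $\mF$ be the class of $B$-Lipschitz functions from $[0,1]^s$ to $[-B,B]$. Choose the constant $C_0$ so large that, on the event of Lemma~\ref{lem:bound}, every global solution has $\|\hat\balpha\|_1\le B$ and its functions $\bar f,g_1,\ldots,g_n$ lie in $\mF$. Put $\delta=B^{-3}$. Group the members of $\mF$ by their values, rounded to multiples of $\delta/3$, on a grid that comes within $\delta/(3B)$ of every point. Taking one member from each group gives a $\delta$-net of $\mF$ in the supremum norm. Its size $N$ satisfies
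\[
\log N\le C(B/\delta)^s\log(B/\delta)=n^{o(1)} .
\]

Call a nonempty set of the form $\{i:v_{il}\ge a\}$ a \emph{cut}. There are at most $np$ cuts. Let $\mI_\nu$ consist of the symmetric differences of $\nu$ cuts, with repetition allowed, so that $\mI_0=\{\emptyset\}$ and $|\mI_\nu|\le(np)^\nu$. The next lemma says that functions of $(\bu,y)$ are balanced on all these sets.

\begin{lemma}\label{lem:balance}
There is a nonrandom $\tau\le n^{o(1)}\log(np)$ such that the following holds with probability tending to one. For all $f,g\in\mF$, $\nu\ge0$ and $I\in\mI_\nu$, the numbers $m_i=L'\{y_i,f(\bu_i)\}g(\bu_i)$ and their mean $\bar m$ satisfy
\[
\Big|\sum_{i\in I}(m_i-\bar m)\Big|\le\lambda_1\min(|I|,n-|I|)+\tau\nu .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:balance}}: The case $\nu=0$ is trivial. Condition on $\bv_1,\ldots,\bv_n$ and on the unordered collection of pairs $(\bu_i,y_i)$. The families $\mI_\nu$ are then fixed, and by Condition A the pairs are in uniformly random order. We may assume that $\max_i|y_i|\le B$, since this has probability tending to one. Then $|m_i|\le M=CB^2$. Passing from $I$ to its complement changes only the sign of the sum, so we may sum over $r=\min(|I|,n-|I|)$ indices.

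Let $t_n=\log(n^2pN^2)$ and $\tau=M^2t_n/\lambda_1$. For fixed $f$, $g$ and $I\in\mI_\nu$, (H1) bounds the absolute value of the sum by
\[
M\sqrt{2r\nu t_n}\le\lambda_1r/2+\tau\nu,
\]
except with probability $2e^{-\nu t_n}$. Over all $f,g$ in the net, all $\nu\ge1$ and all $I\in\mI_\nu$, these probabilities add up to at most $2\sum_{\nu\ge1}n^{-\nu}\to0$. Finally, replacing arbitrary $f,g\in\mF$ by their nearest net points moves each $m_i$ by at most $CB\delta=o(\lambda_1)$. For large $n$, this moves the sum by at most $\lambda_1r/2$. \hfill$\square$

\medskip
The last lemma writes each column of $H$ as an average over such sets. It is a version of the classical level set representation of a function. Random partitions were used to represent kernels by \citet{rahimi}.

\begin{lemma}\label{lem:cuts}
Fix the data, $\bw$ and $j$. There is a random pair $(\nu,I)$ with $I\in\mI_\nu$ such that $E\nu\le C\|\bw_{(0)}\|_1$ and $H_{ij}=1-2\,\pr(i\in I)$ for all $i$.
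\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:cuts}}: Let $T_l$, $l>s$, be independent and uniform on $(-1,1)$. Set $\zeta_{il}=1$ if $T_l<k_l(w_lv_{il},w_lv_{jl})$, and $\zeta_{il}=-1$ otherwise. Let $I=\{i:\prod_l\zeta_{il}=-1\}$. By independence, $H_{ij}=E\prod_l\zeta_{il}=1-2\,\pr(i\in I)$.

The set $I$ is the symmetric difference of the sets $I_l=\{i:\zeta_{il}=-1\}$. Fix $l$, and let $a_1<a_2<\cdots$ be the distinct values of $v_{il}$. Put $c_0=k_l(0,0)=1$ and $c_t=k_l(w_la_t,w_lv_{jl})$. Then $I_l$ is the symmetric difference of the cuts $\{i:v_{il}\ge a_t\}$ over those $t$ for which $T_l$ separates $c_{t-1}$ from $c_t$. The expected number of such $t$ is $\frac12\sum_t|c_t-c_{t-1}|$, which is at most $Cw_l$ by the Lipschitz condition. Let $\nu$ be the total number of cuts used over all $l$. \hfill$\square$

\medskip
We now prove Theorem~\ref{thm:true} in two steps.

\emph{Step 1: no noise predictor is selected.} Work on the events of Lemmas~\ref{lem:bound} and~\ref{lem:balance}. Let $(\balpha,b,\bw)$ be a global solution with function $f$, and form its competitor (\ref{eq:average}). Fix $j$, let $m_i=L'\{y_i,\bar f(\bu_i)\}g_j(\bu_i)$, and take $(\nu,I)$ from Lemma~\ref{lem:cuts}. Since $2E|I|/n=1-h_j$, we have $2E\min(|I|,n-|I|)/n\le1-|h_j|$. Averaging the bound in Lemma~\ref{lem:balance} over $(\nu,I)$ gives
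\[
\Big|\frac1n\sum_im_i(H_{ij}-h_j)\Big|=\frac2n\Big|E\sum_{i\in I}(m_i-\bar m)\Big|\le\lambda_1(1-|h_j|)+\frac{C\tau}n\|\bw_{(0)}\|_1 .
\]
Multiply by $|\alpha_j|$ and sum over $j$. By the convexity of the loss,
\begin{align}
R_n(\bar f)-R_n(f)&\le-\frac1n\sum_iL'\{y_i,\bar f(\bu_i)\}\sum_j\alpha_jg_j(\bu_i)(H_{ij}-h_j)\nonumber\\
&\le\lambda_1(\|\balpha\|_1-\|\bar\balpha\|_1)+\frac{CB\tau}n\|\bw_{(0)}\|_1 .\label{eq:loss}
\end{align}
For the quadratic penalty, the Cauchy--Schwarz inequality gives, for any $\ba\in\mathbb R^n$,
\[
(\ba^T\bh)^2=(\ba^TH\bone/n)^2\le(\ba^TH\ba)(\bone^TH\bone/n^2)\le\ba^TH\ba .
\]
So $H-\bh\bh^T$ is positive semidefinite. By the Schur product theorem, so is its entrywise product with the Gram matrix $\{g_j(\bu_i)\}$. Hence $\bar\balpha^TK_{\bar\bw}\bar\balpha\le\balpha^TK_{\bw}\balpha$. Together with (\ref{eq:loss}), this yields
\[
0\le\phi(\bar\balpha,b,\bar\bw)-\phi(\balpha,b,\bw)\le(CB\tau/n-\lambda_2)\|\bw_{(0)}\|_1 .
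\]
Since $B\tau/n\le n^{-1+o(1)}\log(np)=o(\lambda_2)$, we conclude that $\bw_{(0)}=\bzero$ for large $n$. In particular, $\hat f=\bar f\in\mF$.

\emph{Step 2: every useful predictor is selected.} Apply (H2) to $Z_i=L\{y_i,f(\bu_i)\}-L(y_i,0)$, with $M=CB^2$ and $t=B^{-2}$, for each $f$ in the net. The total failure probability is at most $2N\exp\{-n/(CB^8)\}\to0$. Moving $f$ by $\delta$ moves $Z_i$ by at most $CB^{-2}(1+|y_i|)$. Therefore
\begin{equation}\label{eq:uniform}
\sup_{f\in\mF}\Big|\frac1n\sum_iZ_i-EZ_1\Big|=O_P(B^{-2}).
\end{equation}
With the law of large numbers for $L(y_i,0)$, this gives $\sup_{\mF}|R_n-R|=o_P(1)$.

By Assumption 1, the observation nearest to each $\bz_j$ converges to it in the useful coordinates. Place the coefficient $\gamma_j$ on that observation, and take $b=b_0$ and $\bw=\bw^*$. The resulting function lies in $\mF$ for large $n$ and converges uniformly to $f_0$ in probability. Its penalty is $O(\lambda_1+\lambda_2+\lambda_3)=o(1)$. Comparing objectives, we obtain $R(\hat f)\le R(f_0)+o_P(1)$, uniformly over global solutions.

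If $\hat w_l=0$ for some $l\le s$, then $\hat f$ does not depend on $u_l$. So it suffices to show that $R-R(f_0)$ is bounded away from zero over continuous functions of $\bu$ that do not depend on $u_l$. Suppose instead that $R(f_r)\to R(f_0)$ for a sequence $f_1,f_2,\ldots$ of such functions. Let
\[
D(y,t,t_0)=L(y,t)+L(y,t_0)-2L\{y,(t+t_0)/2\}.
\]
This vanishes at $t=t_0$, and increases strictly as $t$ moves away from $t_0$ in either direction. Since $R\{(f_r+f_0)/2\}\ge R(f_0)$,
\[
ED\{Y,f_r(\bU),f_0(\bU)\}\le R(f_r)-R(f_0)\to0 .
\]
Along a subsequence, $D\to0$ almost surely, and hence $f_r(\bU)\to f_0(\bU)$ almost surely. By Assumption 1, the convergence holds almost everywhere on $[0,1]^s$. By Fubini's theorem, $f_0$ then takes equal values at almost all pairs of points that differ only in $u_l$. By continuity it does so at all such pairs, which contradicts Condition D. \hfill$\blacksquare$

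\medskip
\noindent{\bf Proof of Theorem~\ref{thm:rate}}: The derivative of $t\mapsto\phi(t\hat\balpha,\hat b,\hat\bw)$ vanishes at $t=1$, so
\[
\frac2n\sum_j\hat\alpha_j\sum_i\{y_i-\hat f(\bx_i)\}K_{\hat\bw}(\bx_j,\bx_i)\ge\lambda_1\|\hat\balpha\|_1 .
\]
By (\ref{eq:nonzero}), with probability tending to one some $g=K_{\hat\bw}(\bx_j,\cdot)$ therefore satisfies
\[
\Big|\frac1n\sum_i\{y_i-\hat f(\bx_i)\}g(\bx_i)\Big|\ge\lambda_1/2 .
\]
The proof of Lemma~\ref{lem:bound} applies to any bounded continuous kernel. Thus $\hat f$ and $g$ lie in the class $\mF$, now defined on $[0,1]^2$. For $f,g\in\mF$, the variables $Z_i=\{y_i-f(\bx_i)\}g(\bx_i)$ are bounded by $CB^2(1+|y_i|)$, and they move by at most $CB^{-2}(1+|y_i|)$ when $f$ and $g$ move by $\delta$. The argument for (\ref{eq:uniform}), with $N^2$ pairs of net points, gives a uniform deviation of $O_P(B^{-2})=o_P(\lambda_1)$. Hence
\[
\lambda_1/2-o_P(\lambda_1)\le\big|E[\{f_0(\bX)-\hat f(\bX)\}g(\bX)]\big|\le8\|\hat f-f_0\|_2,
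\]
where the expectation is over a new observation. The claim follows. \hfill$\blacksquare$

\end{document}
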